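# Sharp Lower Bounds on the Run Length of Stationarity Detection for Black-Box Regenerative Processes

Claude

*Autonomous unpublished manuscript*

Let $\boldsymbol X$ be a regenerative process on an infinite state space, with i.i.d. cycles of finite mean length $m$. We study the number $N$ of cycles that must be simulated to produce an exactly stationary state. A rule receives some information on the cycle length and must be correct for every process consistent with it. If the information is an upper bound, or one draw from the stationary age distribution, we show that the corresponding algorithm of Asmussen, Glynn and Thorisson maximizes $\mathbb Ez^N$ for every process and every $z\in(0,1)$. It therefore minimizes $\mathbb EN^p$ for all $0<p\le1$. If only $m$ is given, we show that an allocation rule from Palm theory minimizes $1-\mathbb Ez^N$ up to a factor $1+O(\sqrt{1-z})$ as $z\uparrow1$, at every process with nonconstant cycle length. At such processes every rule has $\mathbb EN^{1/2}=\infty$. Finally, knowing the whole cycle length distribution improves the increasing concave moments of the stationary age algorithm by at most the i.i.d. prophet constant $\kappa\approx1.341$, and this constant is best possible.

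Key Words and Phrases: Exact sampling, initial transient, lower bounds, prophet inequality, regenerative processes

## 1. INTRODUCTION

The bias caused by the initial state of a simulation disappears if one can find a random time after which the process is strictly stationary. Asmussen, Glynn and Thorisson [1] showed that this is impossible without prior information. For regenerative processes they identified two kinds of information that suffice. Their Algorithm D uses an upper bound on the cycle length $\tau$. Their Algorithm E uses one random variable $\beta$ with the stationary age distribution, and waits for a cycle longer than $\beta$.

Algorithm E has been applied to multiserver queues and load balancing networks [20, 9]. However, as observed in [1], the number $N$ of cycles it simulates has infinite mean whenever $\tau$ is unbounded. Its cost is therefore measured there by $\mathbb EN^p$ with $p<1$, and the design of efficient algorithms is left open. The present paper asks how much any other rule could save.

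The closest lower bounds that we know concern sampling from a known distribution by selecting among independent proposals. Goc and Flamich [8] show that the mean number of proposals is at least the supremum of the density ratio, which accounts for the infinite mean. Liu and Verdú [17] bound fractional moments in terms of Rényi divergences. These bounds take no account of the fact that the distribution of $\tau$ is unknown in [1]. Later regenerative algorithms [2, 7], based on the Bernoulli factory [12], replace $\beta$ by a tail bound and also have infinite mean run length.

Our main result, in Section 3, is that Algorithms D and E are exactly optimal for the information they use. The comparison is made at each individual process, and covers all moments $\mathbb EN^p$ with $0<p\le1$ at once. Thus a rule cannot be made faster for one process even by making it slower for all others.

In Section 4 only $m=\mathbb E\tau$ is known. A stationarity detection time is then provided by a transport construction of Last, Tang and Thorisson [14], which descends from Liggett's extra head scheme [16]. We show that its run length is asymptotically optimal, including the constant, with no moment assumption beyond $m<\infty$. Lower bounds and optimality results for such schemes are known when the shifted process must have the correct *past* as well as the correct future [16, 18]. Here only one state has to be correct, and the lower bound comes instead from not knowing the distribution of $\tau$.

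Section 5 determines how much can be gained over Algorithm E by knowing that distribution. The answer is the constant in the prophet inequality for i.i.d. random variables. Section 2 sets up the framework, Section 6 discusses the scope of the results, and Section 7 gives examples. The proofs are collected in the Appendix.

## 2. EXACT RULES: DEFINITIONS AND A BASIC INEQUALITY

Throughout, $S$ is a separable metric space with infinitely many points. A *cycle* $\xi$ consists of a length $\tau\in(0,\infty)$ and a right-continuous path from $[0,\tau)$ to $S$. A *cycle law* is a probability distribution $P$ on cycles with $m=\int\tau\,dP<\infty$. We write $F$ for the distribution function of $\tau$, and $\bar F=1-F$.

The process $\boldsymbol X$ is formed by joining i.i.d. cycles $\xi_1,\xi_2,\ldots$ with law $P$. Its regeneration times are $T(n)=\tau_1+\cdots+\tau_n$. The stationary version $\boldsymbol X^*$ is given by

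$$\mathbb P(\boldsymbol X^*\in B)=\frac1m\int_0^\infty\mathbb P(\tau_1>b,\ \boldsymbol X(b+\cdot)\in B)\,db. \tag{2.1}$$

Let $\pi_P$ be the distribution of $X^*(0)$. A random time $T$ is a *stationarity detection time* if $\boldsymbol X(T+\cdot)$ is distributed as $\boldsymbol X^*$.

The algorithms below all produce such times. For the lower bounds we allow competitors that produce only a stationary state. Let $\boldsymbol U$ be a sequence of i.i.d. uniform r.v.'s, independent of the cycles.

*Definition 2.1.* A *rule* is a pair $(N,Z)$, where $N\in\{0,1,\ldots,\infty\}$ is a stopping time for $\mathscr F_n=\sigma(\boldsymbol U,\xi_1,\ldots,\xi_n)$, and $Z$ is an $S$-valued, $\mathscr F_N$-measurable r.v. defined on $\{N<\infty\}$. An *age-assisted rule* is defined in the same way, except that each $\mathscr F_n$ also contains one r.v. $\beta$ with density $\bar F(b)/m$, independent of $\boldsymbol U$ and the cycles. In both cases $N$ and $Z$ are fixed measurable functions of the inputs. The rule is *exact* on a class of cycle laws if, for each $P$ in the class, $N<\infty$ a.s. and $Z$ has distribution $\pi_P$.

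A rule may inspect the whole path of every cycle it simulates. Its output may come from an earlier cycle, or may be a state that it has never seen.

For a subprobability measure $G$ on cycles, put

$$A(G,b)=\sum_{n=0}^\infty\int\mathbb P(N=n\mid\beta=b,\xi_1,\ldots,\xi_n)\,G(d\xi_1)\cdots G(d\xi_n).$$

The conditional probability is an average over $\boldsymbol U$ alone, so it is defined for every input. For a rule without $\beta$ we write $A(G)$. All our lower bounds start from the following inequality.

PROPOSITION 2.1. *Let $G$ have total mass $g\le1$, with $\int\tau\,dG<\infty$. Let $H$ be a measure on $(0,\infty)$ with mass $1-g$ and finite first moment. For $y\in S$ put $P_y=G+H_y$, where $H_y$ is carried by cycles that stay at $y$ and gives their lengths the measure $H$. Let $F'$ and $m'$ be the length distribution and mean common to the $P_y$. If an age-assisted rule is exact on $\{P_y:y\in S\}$, then*

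$$\int_0^\infty\bar F'(b)A(G,b)\,db\le\int\tau\,dG. \tag{2.2}$$

*For a rule without $\beta$, this reads $A(G)\le\frac1{m'}\int\tau\,dG$.*

The idea of planting a rare trap is taken from the nonexistence proof in [1, Proposition 2.3]. The work below lies in choosing the traps so that the resulting bounds are attained.

The algorithms have a common form. A *threshold rule* chooses $\mathscr F_{n-1}$-measurable r.v.'s $\beta_n\ge0$ and puts

$$N=\inf\{n\ge1:\tau_n>\beta_n\},\qquad T=T(N-1)+\beta_N,\qquad Z=X(T).$$

PROPOSITION 2.2. *Suppose that a threshold rule has $N<\infty$ a.s., and that*

$$\Gamma(db):=\sum_{n\ge1}\mathbb P(N\ge n,\ \beta_n\in db)\le\frac{db}m .$$

*Then $T$ is a stationarity detection time.*

## 3. OPTIMALITY OF THE TWO REJECTION ALGORITHMS

Algorithm D of [1] applies when $\tau\le a$. It is equivalent to the threshold rule with $\beta_n$ i.i.d. uniform on $(0,a)$. Algorithm E is the age-assisted threshold rule with $\beta_n=\beta$ for all $n$.

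Let $c$ be any measurable function from cycles to $[0,\infty)$, and define the *cost* of a rule as

$$C=\sum_{i=1}^Nc(\xi_i).$$

Thus $c=1$ counts cycles, and $c=\tau$ gives their total length. One may also let $c(\xi)$ be the number of events in $\xi$. Subscripts on $N$ and $C$ will indicate the algorithm.

THEOREM 3.1. (a) *Let a rule be exact on the class of all cycle laws with $\tau\le a$. Then, for every such law, every $c$ and every $s>0$,*

$$\mathbb Ee^{-sC}\le\mathbb Ee^{-sC_D}.$$

(b) *Let an age-assisted rule be exact on the class of all cycle laws. Then, for every cycle law, every $c$ and every $s>0$,*

$$\mathbb Ee^{-sC}\le\mathbb Ee^{-sC_E}.$$

For $0<p<1$, the function $x^p$ is a positive mixture of the functions $1-e^{-sx}$, and so is $\log(1+x)$. The mean is obtained by letting $s\downarrow0$. This gives the following consequence.

COROLLARY 3.1. *Among the rules in Theorem 3.1(a) and (b), respectively, Algorithms D and E minimize $\mathbb E\log(1+C)$ and all the moments $\mathbb EC^p$, $0<p\le1$, at every cycle law in the class.*

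To see why Laplace transforms arise, mark each cycle independently with probability $1-e^{-sc(\xi)}$. Then $\mathbb Ee^{-sC}$ is the probability of stopping before the first mark. Until that mark, the rule cannot distinguish the given process from one in which the marked cycles have been replaced by traps.

In (a) a single trap length settles the matter. In (b) the traps also change the distribution of $\beta$, and a rule might stop early for some values of $\beta$ and compensate at others. We use traps of every length to show that no such exchange is profitable.

## 4. SIMULATION WHEN ONLY THE MEAN CYCLE LENGTH IS KNOWN

Let $\mathscr C_m$ be the class of all cycle laws with mean length $m$. The cycle lengths in this class are not uniformly integrable. Nevertheless, a small change to Algorithm E detects stationarity throughout $\mathscr C_m$.

**Algorithm M.** (Detecting stationarity when $m$ is known)

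1. Generate $U$, uniform on $(0,1)$. Let $\beta\leftarrow mU$, $n\leftarrow1$.
2. Generate the cycle $\xi_n$.
3. If $\tau_n>\beta$, let $T\leftarrow T(n-1)+\beta$ and stop;
   else let $\beta\leftarrow\beta+m-\tau_n$, $n\leftarrow n+1$ and return to 2.

This is the allocation of [14, Theorem 3.2 and Proposition 4.1], applied to the regeneration points and Lebesgue measure divided by $m$. We include a direct proof of its validity. Formula (4.1) below is a form of the ballot theorem [22].

PROPOSITION 4.1. *Run Algorithm M with parameter $m$ under any cycle law, whose mean need not equal $m$. Then*

$$\mathbb P(N_M>n)=\mathbb E\Big(1-\frac{T(n)}{nm}\Big)^+,\qquad n\ge1. \tag{4.1}$$

*If the law belongs to $\mathscr C_m$, the right side equals $\mathbb E|T(n)-nm|/(2nm)$, and $T$ is a stationarity detection time.*

When $\sigma^2=\operatorname{Var}\tau\in(0,\infty)$, the central limit theorem gives

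$$\mathbb P(N_M>n)\sim\frac{\sigma}{m\sqrt{2\pi n}}. \tag{4.2}$$

This tail is heavy even when $\tau$ happens to be bounded. One might hope to do better by learning $F$ from the simulated cycles. The next result shows that asymptotically nothing is gained.

THEOREM 4.1. *Let $P\in\mathscr C_m$ have nonconstant cycle length. There is a finite $K$, depending only on $F$, such that every rule exact on $\mathscr C_m$ satisfies, under $P$,*

$$1-\mathbb Ez^N\ge\big(1-K\sqrt{1-z}\,\big)\big(1-\mathbb Ez^{N_M}\big),\qquad0<z<1. \tag{4.3}$$

Let $\Psi$ be the class of nondecreasing concave functions $\psi$ on $\{0,1,\ldots\}$ with $\psi(0)=0$.

COROLLARY 4.1. *Under the assumptions of Theorem 4.1:*

(a) $\limsup_n\mathbb P(N>n)/\mathbb P(N_M>n)\ge1$. *In particular, the constant in (4.2) cannot be lowered.*

(b) *There is a $K'<\infty$, depending only on $F$, such that $\mathbb E\psi(N_M)\le K'\,\mathbb E\psi(N)$ for all $\psi\in\Psi$.*

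(c) $\mathbb EN^{1/2}=\infty$.

The exponent $1/2$ has a simple explanation. With $n$ cycles one cannot exclude that the ordinary cycles have a mean smaller than $m$ by an amount of order $n^{-1/2}$. The difference could be made up by very rare, very long cycles. These would carry stationary mass of order $n^{-1/2}$, so the rule must keep waiting for them with a probability of that order.

## 5. SIMULATION WHEN THE CYCLE LENGTH DISTRIBUTION IS KNOWN

Let $\mathscr C_F$ be the class of all cycle laws with length distribution $F$. Define

$$v_0=0,\qquad v_{n+1}=\mathbb E\max(\tau,v_n).$$

Thus $v_n$ is the largest expected reward of a gambler who sees $\tau_1,\ldots,\tau_n$ in turn and must accept one of them when it appears.

**Algorithm L.** (Detecting stationarity when $F$ is known)

1. Let $n\leftarrow1$.
2. Generate the cycle $\xi_n$ and an independent $\beta_n$, uniform on $(v_{n-1},v_n)$.
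3. If $\tau_n>\beta_n$, let $T\leftarrow T(n-1)+\beta_n$ and stop;
   else let $n\leftarrow n+1$ and return to 2.

This is greedy rejection sampling [10] for the length-biased cycle law, and an instance of the filling scheme [19, 6]. The optimality of filling among stopping rules is a classical idea. We need the following version, which covers all the rules of Definition 2.1.

PROPOSITION 5.1. *Algorithm L gives a stationarity detection time for every law in $\mathscr C_F$. At each such law, every rule exact on $\mathscr C_F$ satisfies*

$$\mathbb E[N\wedge n]\ge\mathbb E[N_L\wedge n]=\frac{v_n}m,\qquad n\ge1. \tag{5.1}$$

For Algorithm E, conditioning on $\beta$ gives

$$\mathbb E[N_E\wedge n]=\frac1m\int_0^\infty\big(1-F(b)^n\big)\,db=\frac{\mathbb E\max(\tau_1,\ldots,\tau_n)}m. \tag{5.2}$$

The numerator is the expected reward of a prophet who sees all $n$ values before choosing. Comparing Algorithm E with the best rule for known $F$ is therefore the same as comparing the prophet with the gambler.

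We use the i.i.d. prophet inequality [11, 13, 4]. It states that the supremum of $\mathbb E\max(\tau_1,\ldots,\tau_n)/v_n$, over all $n$ and all nonnegative $\tau$ with finite positive mean, is the number $\kappa\approx1.341$ determined by

$$\int_0^1\frac{dy}{y(1-\log y)+\kappa-1}=1 .$$

THEOREM 5.1. *Let a rule be exact on $\mathscr C_F$. The following hold at every law in $\mathscr C_F$.*

(a) *For all $\psi\in\Psi$,*

$$\mathbb E\psi(N_E)\le\kappa\,\mathbb E\psi(N).$$

*No smaller constant works for all $F$, all $\psi$ and all such rules.*

(b) *For $0<p<1$, put $I_p=m^{-1}\int_0^\infty\bar F(b)^{1-p}\,db$. Then*

$$\mathbb EN^p\ge p^pI_p .$$

*For each $p$, no larger constant works for all $F$ and all such rules.*

It is shown in [1, Section 4] that $\mathbb EN_E^p\le I_p$. Since $p^p\ge e^{-1/e}>0.69$, that estimate is close to the best attainable for every $F$ and $p$. In particular, a finite $p$th moment is attainable on $\mathscr C_F$ if and only if $I_p<\infty$.

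## 6. FURTHER DISCUSSION

Theorem 3.1(b) concerns rules that, like Algorithm E, receive a single stationary age, and the cost of producing it is not counted. We have not determined the optimum for two or more ages. However, a rule that knows $F$ can generate as many independent ages as it likes, and can compute any moment or tail bound. Theorem 5.1 therefore limits the saving in cycles from all information of this kind.

The comparison in Theorem 3.1 is between Laplace transforms, and we do not claim a stochastic ordering. Theorem 4.1 is asymptotic, and does not assert that Algorithm M is optimal for a fixed $z$.

The lower bounds apply to rules that are correct whatever happens inside a cycle. They do not restrict algorithms that exploit the dynamics of a particular model. Finite mean run lengths can be obtained from time reversal in queues [3], or from a known minorization at an atom [15]. Our results show that a saving of more than a constant factor over Algorithm E requires some such information beyond the distribution of the cycle length.

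## 7. EXAMPLES

*Example 7.1.* Let $\tau$ be exponential with mean 1. Then

$$\mathbb P(N_E>n)=\frac1{n+1},\qquad\mathbb P(N_M>n)=\frac{n^ne^{-n}}{n!}.$$

Taking $c=1$ and $s\to\infty$ in Theorem 3.1(b) shows that an age-assisted rule exact for all cycle laws has $\mathbb P(N\le1)\le1/2$. Algorithm M achieves $1-e^{-1}$. On the other hand, $\mathbb EN_E^{1/2}<\infty$, which no rule exact on $\mathscr C_m$ achieves. So neither one stationary age nor the value of $m$ is uniformly the more useful information.

*Example 7.2.* Consider the irreducible positive recurrent chains on $\{0,1,\ldots\}$ with a given stationary probability $\pi_0$ of state 0. The mean return time to 0 is $1/\pi_0$. From any initial distribution, one may wait for a visit to 0 and then apply Algorithm M to $X(t)=X_{\lfloor t\rfloor}$. These chains therefore form a uniformity class in the sense of [1], although their return times are not uniformly integrable.

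*Example 7.3.* Consider an M/G/1 queue with arrival rate $\lambda$, load $\rho<1$, and a work-conserving discipline that starts afresh in each busy period. Here $m=1/(\lambda(1-\rho))$. For the M/G/$s$/$s$ loss system with offered load $\rho$, Erlang's formula gives $m=\lambda^{-1}\sum_{k=0}^s\rho^k/k!$. Algorithm M handles both models using only the arrival rate and the mean service time. It needs neither the equilibrium service time variates of [1, Example 7.3] nor the tail condition of [1, Example 7.5].

## 8. APPENDIX: PROOFS

PROOF OF PROPOSITION 2.1. Generate each cycle under $P_y$ together with a hidden label that records whether it came from $G$ or from $H_y$. Let $B$ be the event that the rule stops having used only cycles from $G$. The measure $\nu(\cdot)=\mathbb P(B,\ Z\in\cdot)$ is determined by the rule, $G$ and $F'$, so it does not depend on $y$. Its total mass is

$$\nu(S)=\frac1{m'}\int_0^\infty\bar F'(b)A(G,b)\,db .$$

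Cycles from $H_y$ spend no time outside $y$. Exactness and (2.1) therefore give

$$\nu(S)-\nu(\{y\})\le\pi_{P_y}(S\setminus\{y\})\le\frac1{m'}\int\tau\,dG .$$

Since $\nu$ is finite and $S$ is infinite, $\inf_y\nu(\{y\})=0$. □

PROOF OF PROPOSITION 2.2. The event $\{N\ge n\}$ and the r.v. $\beta_n$ are $\mathscr F_{n-1}$-measurable. Hence, for any measurable set $B$ of paths,

$$\mathbb P(\boldsymbol X(T+\cdot)\in B)=\int\mathbb P(\tau_1>b,\ \boldsymbol X(b+\cdot)\in B)\,\Gamma(db)\le\mathbb P(\boldsymbol X^*\in B).$$

Both sides are probability measures in $B$, so they are equal. □

PROOF OF THEOREM 3.1. Fix $P$, $c$ and $s$. Put $\zeta=e^{-sc}$, $G(d\xi)=\zeta(\xi)P(d\xi)$ and $g=\int\zeta\,dP$. If $g=1$, all costs vanish a.s., so assume $g<1$.

(a) Put $t=\int\tau\,dG$. Proposition 2.1 with $H=(1-g)\delta_a$ gives

$$\mathbb Ee^{-sC}=A(G)\le\frac t{t+(1-g)a}.$$

Algorithm D accepts a cycle with probability $\tau/a$. Hence

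$$\mathbb Ee^{-sC_D}=\sum_{n\ge1}\Big(g-\frac ta\Big)^{n-1}\frac ta=\frac t{t+(1-g)a}.$$

(b) For $a>0$, let $G_a$ be the restriction of $G$ to $\{\tau\le a\}$. Put

$$h(b)=1-G(\tau\le b),\qquad u(b)=A(G,b),\qquad u_a(b)=A(G_a,b).$$

Then $h\ge1-g>0$, and

$$m\big(1-\mathbb Ee^{-sC}\big)=\int_0^\infty\bar F(b)\big(1-u(b)\big)\,db. \tag{8.1}$$

*Step 1: traps of length $a$.* Apply Proposition 2.1 to $G_a$ and $H=h(a)\delta_a$. Here $\bar F'(b)=h(b)$ for $b<a$, and $\bar F'(b)=0$ for $b\ge a$. Also $\int\tau\,dG_a=\int_0^a(h(b)-h(a))\,db$. So (2.2) becomes

$$\int_0^ah(b)\big(1-u_a(b)\big)\,db\ge a\,h(a). \tag{8.2}$$

*Step 2: removing the truncation.* Run the rule with the fixed input $b$ on i.i.d. cycles from $P$. We allow $N=\infty$ here. Unknown to the rule, mark each cycle $\xi_i$ independently with probability $1-\zeta(\xi_i)$. Let $J$ be the index of the first marked cycle, and $J_a$ that of the first cycle which is marked or longer than $a$. Both are finite a.s., and

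$$1-u(b)=\mathbb P(N\ge J),\qquad1-u_a(b)=\mathbb P(N\ge J_a).$$

The event $\{N\ge n,\ J_a\ge n\}$ is independent of the $n$th cycle and its mark. That cycle is marked with probability $1-g$. It is marked or longer than $a$ with probability $h(a)$. Writing $\Sigma=\sum_{n\ge1}\mathbb P(N\ge n,\ J_a\ge n)$, we get

$$\mathbb P(N\ge J_a)=h(a)\Sigma,\qquad\mathbb P(N\ge J)\ge\mathbb P(N\ge J_a,\ J_a=J)=(1-g)\Sigma .$$

Thus $1-u(b)\ge(1-g)(1-u_a(b))/h(a)$. Together with (8.2), this yields

$$\int_0^ah(b)\big(1-u(b)\big)\,db\ge(1-g)a\qquad\text{for every }a>0. \tag{8.3}$$

*Step 3: averaging over $a$.* Put $w=\bar F/h$. We have

$$h(b)=\bar F(b)+\int_{\{\tau\le b\}}(1-\zeta)\,dP .$$

The first term is nonincreasing in $b$ and the second is nondecreasing. Hence $w$ is nonincreasing, $0\le w\le1$, and $w(b)\to0$ as $b\to\infty$. For $0<x<1$, the set $\{w>x\}$ is therefore a bounded interval starting at 0. By (8.1), Tonelli's theorem and (8.3),

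$$m\big(1-\mathbb Ee^{-sC}\big)=\int_0^1\!\int_{\{w>x\}}h(b)\big(1-u(b)\big)\,db\,dx\ge(1-g)\int_0^\infty w(b)\,db. \tag{8.4}$$

For Algorithm E, summing a geometric series gives $u(b)=G(\tau>b)/h(b)$. Hence $h(b)(1-u(b))=1-g$ for all $b$, and equality holds in (8.4). □

PROOF OF PROPOSITION 4.1. Put $W_n=T(n)-nm$ and $V=1-U$. The $n$th threshold is $\beta_n=mU-W_{n-1}$, so

$$N_M=\inf\{n\ge1:W_n>-mV\}. \tag{8.5}$$

Let $\tilde W_n=\max_{1\le j\le n}W_j$ and $\bar W_n=\max_{0\le j\le n}W_j$. Since $\tilde W_n\ge W_1>-m$, averaging over $V$ gives $m\,\mathbb P(N_M>n)=\mathbb E\tilde W_n^-$.

Now $\tilde W_n^+=\bar W_n$ and $\mathbb E\tilde W_n=\mathbb EW_1+\mathbb E\bar W_{n-1}$. Kac's identity for random walks with integrable steps (see [21]) states that $\mathbb E\bar W_n=\sum_{j=1}^n\mathbb EW_j^+/j$. Therefore

$$\mathbb E\tilde W_n^-=\mathbb E\bar W_n-\mathbb E\bar W_{n-1}-\mathbb EW_1=\frac{\mathbb EW_n^+-\mathbb EW_n}n=\frac{\mathbb EW_n^-}n,$$

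which proves (4.1).

If the mean is $m$, then $\mathbb EW_n^-=\mathbb E|W_n|/2=o(n)$, so $N_M<\infty$ a.s. It remains to check the bound on $\Gamma$ in Proposition 2.2. Let $\Gamma_n$ be the sum of its first $n$ terms. Then $\Gamma_1$ has density $1/m$ on $(0,m)$, and

$$\Gamma_{n+1}(B)=\Gamma_1(B)+\int F(dx)\int_{[x,\infty)}I(b+m-x\in B)\,\Gamma_n(db).$$

The map $b\mapsto b+m-x$ translates $[x,\infty)$ onto $[m,\infty)$. So if $\Gamma_n(db)\le db/m$, the last term is at most the Lebesgue measure of $B\cap[m,\infty)$ divided by $m$. The bound follows by induction. □

PROOF OF THEOREM 4.1. Choose $\delta\in(0,m)$ with $q=\mathbb P(\tau\le m-\delta)>0$. The function $\phi(\theta)=\mathbb Ee^{-\theta(\tau-m)}$ is continuous on $[0,\infty)$ and increases strictly from 1 to $\infty$. Given $z$, choose $\theta>0$ with $z\phi(\theta)=1$. Since $e^x-1-x$ is nonnegative, and is at least $x^2/2$ for $x\ge0$,

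$$\frac1z-1\ge\frac{q\theta^2\delta^2}2. \tag{8.6}$$

Let $\mathbb P_\theta$ refer to the cycle law $P_\theta(d\xi)=ze^{-\theta(\tau-m)}P(d\xi)$. Its mean length $m_\theta$ is less than $m$.

*Step 1: an exact rule must sometimes fail to stop under $P_\theta$.* For $0<\eta<1$, apply Proposition 2.1 with

$$G=(1-\eta)P_\theta,\qquad H=\eta\,\delta_\ell,\qquad\ell=\frac{m-(1-\eta)m_\theta}\eta .$$

The resulting laws belong to $\mathscr C_m$. Hence $\mathbb E_\theta[(1-\eta)^N;N<\infty]\le(1-\eta)m_\theta/m$. Let $\eta\downarrow0$. For $N_M$, apply (4.1) under $P_\theta$ and let $n\to\infty$. We obtain

$$\mathbb P_\theta(N<\infty)\le\frac{m_\theta}m=\mathbb P_\theta(N_M<\infty). \tag{8.7}$$

*Step 2: returning to $P$.* We use the maximum of the random walk up to a geometric time, a device from optimal stopping [5]. Let $R$ be independent of everything else, with $\mathbb P(R\ge n)=z^n$ for $n\ge0$. Put

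$$Y=\max_{0\le n\le R}W_n,\qquad\gamma=\mathbb Ee^{-\theta Y}.$$

For an a.s. finite stopping time $N'$, put $Y_{N'}=\max_{N'\le n\le R}W_n$ on $\{N'\le R\}$. Given this event and $\mathscr F_{N'}$, the difference $Y_{N'}-W_{N'}$ is distributed as $Y$. The likelihood ratio of $\mathbb P_\theta$ to $\mathbb P$ on $\mathscr F_n$ is $z^ne^{-\theta W_n}$. Consequently

$$\Phi(N'):=\mathbb E\big[1-e^{-\theta Y_{N'}};\,N'\le R\big]=\mathbb Ez^{N'}-\gamma\,\mathbb P_\theta(N'<\infty). \tag{8.8}$$

Since $Y_{N'}\le Y$ and $Y\ge0$, we always have $\Phi(N')\le1-\gamma$.

Algorithm M nearly attains this bound. By (8.5), $W_n\le0$ for $n<N_M$. Thus $Y=0$ on $\{N_M>R\}$, and $Y=Y_{N_M}^+$ on $\{N_M\le R\}$. It follows that

$$1-\gamma-\Phi(N_M)=\mathbb E\big[(e^{-\theta Y_{N_M}}-1)^+;\,N_M\le R\big].$$

We have $Y_{N_M}\ge W_{N_M}>-m$. So the integrand is at most $e^{\theta m}-1$, and it vanishes unless $Y_{N_M}-W_{N_M}<m$. Using (8.7) and (8.8), we conclude that

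$$\mathbb Ez^N-\mathbb Ez^{N_M}\le\Phi(N)-\Phi(N_M)\le(e^{\theta m}-1)\,\mathbb P(Y<m). \tag{8.9}$$

*Step 3: the error term.* Let $k=\lceil2m/\delta\rceil$. The event

$$B=\{mV\le\delta,\ \tau_1\le m-\delta,\ldots,\tau_k\le m-\delta\}$$

has probability $\delta q^k/m$. On $B$ we have $N_M>k$ and $W_k\le-2m$. Hence on $B$ we have $N_M>R$ if $R<k$, and also if $R\ge k$ and $\max_{k\le n\le R}(W_n-W_k)<m$. Given $B$, these two cases have total probability $1-z^k+z^k\mathbb P(Y<m)\ge\mathbb P(Y<m)$. Therefore

$$1-\mathbb Ez^{N_M}=\mathbb P(N_M>R)\ge\frac{\delta q^k}m\,\mathbb P(Y<m).$$

Inserting this in (8.9) gives

$$1-\mathbb Ez^N\ge\Big(1-\frac m{\delta q^k}(e^{\theta m}-1)\Big)\big(1-\mathbb Ez^{N_M}\big).$$

For $z\ge1/2$, (8.6) bounds $e^{\theta m}-1$ by a constant times $\sqrt{1-z}$, which proves (4.3). For $z<1/2$, (4.3) is trivial once $K\ge\sqrt2$. □

PROOF OF COROLLARY 4.1. By the Marcinkiewicz–Zygmund and Cauchy–Schwarz inequalities, $\mathbb E|W_n|$ is at least an absolute positive constant times $\sqrt n\,\mathbb E|W_1|$. So $\mathbb P(N_M>n)$ is bounded below by a positive multiple of $n^{-1/2}$. In particular, $\mathbb EN_M^{1/2}=\infty$.

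(a) Dividing (4.3) by $1-z$ gives

$$\liminf_{z\uparrow1}\frac{\sum_nz^n\,\mathbb P(N>n)}{\sum_nz^n\,\mathbb P(N_M>n)}\ge1 .$$

The denominator tends to infinity. So it is impossible that $\mathbb P(N>n)\le(1-\epsilon)\mathbb P(N_M>n)$ for some $\epsilon>0$ and all large $n$.

(b) For $n\ge2$ and $z=1-1/n$, we have

$$(1-e^{-1})(j\wedge n)\le\frac{1-z^j}{1-z}\le j\wedge n,\qquad j=0,1,\ldots$$

For $n\ge\max(2,4K^2)$, (4.3) therefore gives $\mathbb E[N\wedge n]\ge\frac12(1-e^{-1})\,\mathbb E[N_M\wedge n]$. For the remaining $n$, use $N\ge1$ a.s., which is Proposition 2.1 with $G=0$ and $H=\delta_m$. This proves the claim for the functions $j\wedge n$. Every $\psi\in\Psi$ has the form

$$\psi(j)=a_\infty j+\sum_{n\ge1}a_n(j\wedge n)\qquad\text{with }a_\infty,a_n\ge0, \tag{8.10}$$

so the general case follows by monotone convergence.

(c) Take $\psi(j)=j^{1/2}$ in (b). □

PROOF OF PROPOSITION 5.1. We have $v_1=m$ and, for $n\ge1$,

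$$v_{n+1}-v_n=\int_{v_{n-1}}^{v_n}F(b)\,db=\mathbb E(\tau-v_n)^+ .$$

By induction, $\mathbb P(N_L\ge n)=(v_n-v_{n-1})/m$. In particular, a stage with an empty interval is a.s. not reached. These probabilities tend to 0 whether $v_n$ converges or tends to infinity. The measure $\Gamma$ has density $1/m$ on $(0,\lim v_n)$, so Proposition 2.2 applies. Summation gives $\mathbb E[N_L\wedge n]=v_n/m$.

Now take any rule exact on $\mathscr C_F$, and let $a\ge0$. Apply Proposition 2.1 with $G$ the restriction of $P$ to $\{\tau\le a\}$, and $H$ the restriction of $F$ to $(a,\infty)$. Taking complements,

$$\frac{\mathbb E[\tau;\tau>a]}m\le\mathbb P(\tau_i>a\text{ for some }i\le N)\le\mathbb P(N>n)+\bar F(a)\,\mathbb E[N\wedge n].$$

The last step uses the independence of $\{N\ge i\}$ and $\tau_i$. Put $e_n=m\,\mathbb E[N\wedge n]$ and choose $a=e_n$. Then

$$e_{n+1}-e_n=m\,\mathbb P(N>n)\ge\mathbb E(\tau-e_n)^+ .$$

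Thus $e_{n+1}\ge\mathbb E\max(\tau,e_n)$. Since $e_0=0$, induction gives $e_n\ge v_n$. □

PROOF OF THEOREM 5.1. (a) For $\psi(j)=j\wedge n$, combine (5.1), (5.2) and the prophet inequality. The general case follows from (8.10).

For Algorithm L and $\psi(j)=j\wedge n$, the ratio $\mathbb E\psi(N_E)/\mathbb E\psi(N_L)$ equals $\mathbb E\max(\tau_1,\ldots,\tau_n)/v_n$. Adding $\eta>0$ to $\tau$ adds $\eta$ to both terms of this last ratio. So its supremum is still $\kappa$ when $\tau$ is required to be strictly positive.

(b) By (5.1) and (8.10), it suffices to treat $N=N_L$. Put $s_n=\mathbb P(N\ge n)$ and $d_n=\mathbb P(N=n)$, so that

$$s_n=\frac{v_n-v_{n-1}}m,\qquad d_n=\frac1m\int_{v_{n-1}}^{v_n}\bar F(b)\,db .$$

Since $\sum d_n=1$, the function $\bar F$ vanishes beyond $\lim v_n$. Apply Hölder's inequality first on each interval and then to the sum:

$$I_p\le\sum_ns_n^pd_n^{1-p}\le\Big(\sum_nn^{p-1}s_n\Big)^p\Big(\sum_nn^pd_n\Big)^{1-p}\le p^{-p}\,\mathbb EN^p .$$

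The last inequality uses $\mathbb EN^p=\sum_n(n^p-(n-1)^p)s_n\ge p\sum_nn^{p-1}s_n$.

For sharpness, let $p<r<1$, $\alpha=1/(1-r)$ and $\bar F(b)=\min(1,b^{-\alpha})$. Then

$$m=\frac1r,\qquad I_p=\frac{r(1-p)}{r-p},\qquad v_{n+1}-v_n=\frac{v_n^{1-\alpha}}{\alpha-1}\quad(n\ge1).$$

Convexity gives $v_{n+1}^\alpha-v_n^\alpha\ge\alpha/(\alpha-1)=m$. Also $v_1^\alpha\ge m$, so $v_n^\alpha\ge nm$. Hence

$$\mathbb P(N_L>n)=\frac{v_n^{1-\alpha}}\alpha\le(1-r)r^rn^{-r},$$

and therefore

$$\mathbb EN_L^p\le1+p(1-r)r^r\sum_{n\ge1}n^{p-1-r}\le1+p(1-r)r^r\Big(1+\frac1{r-p}\Big).$$

As $r\downarrow p$, the right side divided by $I_p$ tends to $p^p$. □
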